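# Size-constrained partitions and the Monge–Ampère equation: a dichotomy for smooth scores on the half-plane

Claude

*Autonomous unpublished manuscript*

Let $R_1,\dots,R_n$ be *records* $R_i=(x_i,y_i)$ in the half-plane $\Omega=\mathbf R\times\mathbf R^+$, and write $R(P)=\sum_{i\in P}R_i$. A *score* is a function $F\colon\Omega\to\mathbf R$, not necessarily monotone. A *size penalty* is a function $g\colon\{1,\dots,n\}\to\mathbf R\cup\{-\infty\}$. We study

$$\max_{\mathcal P=\{P_1,\dots,P_T\}}\ \sum_{j=1}^T\Big(F(R(P_j))+g(|P_j|)\Big) \tag{1}$$

over partitions of $\{1,\dots,n\}$ into exactly $T$ nonempty blocks, where $T$ is part of the input. A block is *admissible* if its penalty is finite. We assume that a partition into $T$ admissible blocks exists, and call an optimal one *maximal*. Penalties in $\{0,-\infty\}$ express a minimum size, a maximum size, or any list of permitted sizes. In the *triples problem*, only size 3 is permitted.

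The manuscript [1] treats $g=0$ and the power scores $x^\gamma/y$. Its theorem is that sorting by $x/y$ and cutting into intervals always gives a maximal partition precisely when $\gamma=2$. Its motivation is the choice of leaf values in boosting. Leaves, however, are often required to hold a minimum number of records. Sorting then fails even for $\gamma=2$, and can lose an unbounded factor in squared error, as we show after the proof. We find the structure that replaces the ordering, and the smooth scores for which it is available.

**Definition 1.** *A concave arc is the graph of a concave function on an interval, or a vertical line. We call $F$ a leaf score if*

$$F(v)=\sup_{c\in\Gamma}\big(\langle c,v\rangle-\rho(c)\big)$$

*for some concave arc $\Gamma$ and some $\rho\colon\Gamma\to\mathbf R\cup\{+\infty\}$.*

When $\Gamma$ is a graph, this reads $F(x,y)=\sup_m\big(mx-\psi(m)y-\rho(m)\big)$ with $\psi$ convex. So one scalar leaf value is fitted to each block, under an arbitrary penalty. Examples are $x^2/y$ and the regularized boosting scores $(|x|-\lambda_1)_+^2/(y+\lambda_2)$ with $\lambda_1,\lambda_2\ge0$. So is $yf(x/y)$ for any differentiable convex $f$, which covers the Poisson scan score $x\log(x/y)$ on $x>0$.

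**Definition 2.** *A partition is a comb if there are upward directions $d_j=(\theta_j,1)$ such that the sets*

$$K_j=\operatorname{conv}\{R_i:i\in P_j\}+\mathbf R_{\ge0}\,d_j$$

*are pairwise disjoint.*

When the ratios $x_i/y_i$ are distinct, every ordered partition is a comb. The blocks of a general comb may interleave in the ratio order.

**Theorem 1.** *For $F\in C^2(\Omega)$ the following are equivalent.*

- *(a) $F$ is convex and $F_{xx}F_{yy}-F_{xy}^2=0$ on $\Omega$.*
- *(b) $F$ is a leaf score.*
- *(c) For all distinct records and all $T$ and $g$, some maximal partition is a comb.*

*Suppose also that $F\in C^3(\Omega)$, and that $F$ can be evaluated at rational points to within $2^{-b}$ in time polynomial in $b$ and the length of the point. Consider solving (1), on rational input, to within an additive error $2^{-b}$.*

- *If (a) holds, this takes time polynomial in $b$ and the input length in each of two cases: the permitted sizes are bounded by a constant, or the records are written in unary over a common denominator.*
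- *If (a) fails, it is NP-hard, even for the triples problem with such unary records and $b=O(\log n)$.*

The algorithms need no smoothness.

**Theorem 2.** *Let $F$ be a leaf score on $\Omega$, or on a convex cone in $\Omega$ containing the records. For all $T$ and $g$, a maximal partition can be found with the following numbers of arithmetic operations, comparisons and exact evaluations of $F$:*

1. *$n^{O(s)}$, if no size above $s$ is permitted;*
2. *$(n\Lambda)^{O(1)}$, if all coordinates are integer multiples of one unit, with multipliers at most $\Lambda$ in absolute value;*
3. *$(nM)^{O(1)}$, if $\rho$ is finite at only $M$ points, which are given with their values;*
4. *$n^{2^{O(\sqrt{\log T\log\log T})}}=n^{T^{o(1)}}$ for arbitrary real records (with $T$ replaced by 4 in this bound if $T<4$).*

*Moreover, let $F=x^2/y$, let $g$ take values in $\{0,-\infty\}$, and let $0<\epsilon\le1$. Then $(n/\epsilon)^{O(1)}$ operations suffice to come within a factor $1+\epsilon$ of the least squared error $\sum_i x_i^2/y_i-\sum_jF(R(P_j))$.*

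The last problem is weighted one-dimensional $T$-means with constraints on the cluster cardinalities.

The hardness proof is local, so it also applies to $x^\gamma/y^\kappa$ on $x>0$, for fixed rationals $\gamma,\kappa>0$. The Hessian determinant of this score is

$$\gamma\kappa(\gamma-\kappa-1)\,x^{2\gamma-2}y^{-2\kappa-2}.$$

When $\gamma=\kappa+1$ it is the leaf score $y(x/y)^\gamma$, and otherwise its triples problem is NP-hard. Thus the exponent $\gamma=2$ of [1] is also a complexity threshold: unless P = NP, it is the only rational exponent for which the triples problem for $x^\gamma/y$ is polynomial.

Without size constraints, ordered optima go back to Fisher [2] and to Chakravarty, Orlin and Rothblum [3]. Pehlivanian and Neill [4] developed them for scan statistics. With size constraints, interval methods are exact for equal weights [5]. For unequal weights they optimize only over interval partitions, as in [6]. Yu and Jin [7] allow unequal weights, with a constraint on the total number of retained records rather than on each block.

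The general methods for (1) are exponential in $T$. Hwang, Onn and Rothblum [8] need $n^{O(T^2)}$ operations for convex $F$, and Onn [9] needs $(n\Lambda)^{O(T)}$ for integer data. We know of no earlier bound with exponent independent of $T$ for general weights and size bounds, even for $x^2/y$.

Our proof starts from the known fact that linear assignment problems with prescribed sizes are solved by convex cells, which form a power diagram [10, 11]. The new point is that for a leaf score *every cell is unbounded upward*. This gives the cells a tree structure, and the equation in (a) is exactly the condition for it.

*Proof of Theorems 1 and 2.* We begin with sufficiency. The implication (a) ⇒ (b) is Lemma 1 of the Appendix. Let $F$ be a leaf score with arc $\Gamma$.

**Claim 1.** *Let the records be distinct, let $c_1,\dots,c_T\in\Gamma$, and fix positive sizes $n_j$ with sum $n$. Among labelled partitions with $|P_j|=n_j$, some maximizer of $\sum_j\langle c_j,R(P_j)\rangle$ is a comb.*

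*Proof.* Call a list $(c_j)$ of vectors *strict* if there are directions $d_j=(\theta_j,1)$ with $\langle c_j-c_k,d_j\rangle>0$ whenever $k\ne j$. This is an open condition.

Every list from $\Gamma$ is a limit of strict lists. Indeed, if $\Gamma$ is a graph, pass a concave piecewise linear function $\chi$ on $\mathbf R$ through the listed points. Move their abscissae slightly to distinct values $m_j$, and take the points $(m_j,\chi(m_j)-\delta m_j^2)$ with $\delta>0$ small. Supporting lines of this strictly concave graph supply the $d_j$. If $\Gamma$ is vertical, first tilt it slightly.

A *cyclic exchange* moves one record from each of $r\ge2$ distinct blocks to the next of these blocks. It changes the objective by a linear form in $(c_1,\dots,c_T)$, and this form is nonzero because the records are distinct. So our list is a limit of strict lists at which none of these finitely many forms vanishes. As there are finitely many partitions, it suffices to prove the claim for such a list.

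Take a maximizer, and put $a_{jk}=\max_{i\in P_j}\langle c_k-c_j,R_i\rangle$ for $j\ne k$. In the complete digraph with lengths $a_{jk}$, every simple cycle has strictly negative length. This remains true after a small positive constant is added to every length. Let $u_j$ be the greatest modified length of a path starting at $j$, the empty path included. Then $a_{jk}<u_j-u_k$. Hence the records of $P_j$ lie in

$$C_j=\{v:\ \langle c_j,v\rangle+u_j>\langle c_k,v\rangle+u_k\ \text{ for all }k\ne j\}.$$

These sets are convex and pairwise disjoint, and strictness gives $C_j+\mathbf R_{\ge0}d_j\subseteq C_j$. Thus $K_j\subseteq C_j$. ■

Next we generate the combs recursively. Number the records so that $y_1\le\dots\le y_n$, and break ties by setting $R_i^\epsilon=(x_i,y_i+i\epsilon)$.

A *cut* is the set of indices of the $R_i^\epsilon$ in a half-plane, which may be empty or contain all indices. The orientation of three points $R_i^\epsilon$ is the sign of an affine function of $\epsilon$. So for all small $\epsilon>0$ the cuts are the same $O(n^2)$ sets, and they can be listed in polynomial time. A *window* is a set $H\cap H'\cap\{i:i>k\}$, where $H,H'$ are cuts and $0\le k\le n$. There are $O(n^5)$ windows.

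A *layout* of a window $S$ is a triple $(U,V,\mathcal Q)$ produced by the rules below. Here $U$ and $V$ are records passed to a block on the left and a block on the right, and $\mathcal Q$ is a partition of the rest of $S$.

- **Rule 0.** For a cut $H$, take $(S\cap H,\ S\setminus H,\ \emptyset)$.
- **Rule 1.** Choose $i\in S$. Use a cut to split $\{k\in S:k<i\}$ into $U_0$ and $V_0$. Split $\{k\in S:k>i\}$ into two windows $S_1,S_2$. From layouts $(U_1,V_1,\mathcal Q_1)$ of $S_1$ and $(U_2,V_2,\mathcal Q_2)$ of $S_2$, form
$$\big(U_0\cup U_1,\ \ V_0\cup V_2,\ \ \mathcal Q_1\cup\mathcal Q_2\cup\{V_1\cup\{i\}\cup U_2\}\big).$$

A partition $\mathcal P$ is *laid out* if $(\emptyset,\emptyset,\mathcal P)$ is a layout of $\{1,\dots,n\}$.

**Claim 2.** *For small $\epsilon>0$, every comb of the points $R_i^\epsilon$ is laid out.*

*Proof.* Let the *spine* $\sigma_j\subseteq K_j$ be the ray in direction $d_j$ from the lowest record of $P_j$. A horizontal line meets $K_j$ exactly when it meets $\sigma_j$. On each horizontal line, the nonempty sections of the $K_j$ are therefore disjoint intervals, in the same order as the spines. Spines never cross. Add two empty blocks whose spines lie at $x=\pm\infty$ at all heights.

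Suppose that $\sigma_a$ and $\sigma_b$ are neighbours at height $h$, with $\sigma_a$ on the left. Let $W$ be the region strictly above $h$, weakly right of $\sigma_a$ and strictly left of $\sigma_b$. The records in $W$ form a window $S$.

For $j\ne a,b$, the set $K_j$ misses both spines. It also misses the bottom edge of $W$, since otherwise $\sigma_j$ would lie between them at height $h$. Being connected, $K_j$ either lies inside $W$ or misses $W$. Let $\mathcal Q$ consist of the blocks of the first kind. We show by induction on $|\mathcal Q|$ that $(S\cap P_a,S\cap P_b,\mathcal Q)$ is a layout of $S$.

The blocks $P_a$ and $P_b$ have disjoint convex hulls, so a cut separates them. If $\mathcal Q$ is empty, Rule 0 applies.

Otherwise let $i$ be the lowest record in any block of $\mathcal Q$, say in $P_c$. The records of $S$ below $i$ belong to $P_a\cup P_b$, and the same cut splits them. At the height of $i$, the spines $\sigma_a,\sigma_c,\sigma_b$ are consecutive. The pairs $(a,c)$ and $(c,b)$ at this height define windows $S_1$ and $S_2$ that partition the records of $S$ above $i$. Among these records, those of $P_a$ lie in $S_1$ and those of $P_b$ lie in $S_2$. Each block of $\mathcal Q$ other than $P_c$ lies in one of the two windows. Rule 1, applied to the two layouts given by induction, completes the step.

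To finish, take the two added spines and a height below all records. ■

**Claim 3.** *Some maximal partition is laid out. If the records are distinct, some maximal partition is a comb.*

*Proof.* Let $\mathcal P^*$ be maximal and let $\eta>0$. Choose $c_j\in\Gamma$ with

$$\langle c_j,R(P_j^*)\rangle-\rho(c_j)\ge F(R(P_j^*))-\eta.$$

Let $\mathcal P$ maximize $\sum_j\langle c_j,R(P_j)\rangle$ subject to $|P_j|=|P_j^*|$. Since $F(v)\ge\langle c_j,v\rangle-\rho(c_j)$ and the size penalties are unchanged, $\mathcal P$ is within $T\eta$ of the optimum of (1). There are finitely many partitions, so $\mathcal P$ is maximal if $\eta$ is small.

For distinct records, Claim 1 lets us take $\mathcal P$ to be a comb. For arbitrary records, apply Claims 1 and 2 to the points $R_i^\epsilon$. Some laid-out partition maximizes the perturbed linear objective along a sequence $\epsilon\to0$. It therefore maximizes the unperturbed one. ■

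This proves (b) ⇒ (c). It remains to optimize over layouts, and from now on we consider only those whose blocks are admissible. The *state* of a layout of $S$ is $(S,\alpha,\beta,t)=(S,|U|,|V|,|\mathcal Q|)$. Its *signature* is

$$(A,B,w)=\Big(R(U),\ R(V),\ \sum_{P\in\mathcal Q}\big(F(R(P))+g(|P|)\big)\Big)\in\mathbf R^5 .$$

A *production* consists of the choices of $i,U_0,V_0,S_1,S_2$ in Rule 1, together with the states of the parent and its two children. There are $n^{O(1)}$ states and productions. A production acts on signatures by

$$\begin{aligned}A&=R(U_0)+A_1,\qquad B=R(V_0)+B_2,\\ w&=w_1+w_2+F(B_1+R_i+A_2)+g(\beta_1+1+\alpha_2).\end{aligned}\tag{2}$$

Process the states in order of increasing $t$. For each state, form all signatures obtainable by Rule 0, or by (2) from the lists already stored. Prune the resulting list, keeping one layout for each surviving signature. By Claim 3, we want the largest $w$ in the state $(\{1,\dots,n\},0,0,T)$. The four bounds of Theorem 2 come from three pruning rules.

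*Bounds 1 and 2.* For each pair $(A,B)$, keep only the largest $w$. By (2), nothing is lost. For bound 1, only states with $\alpha,\beta\le s$ are needed, so a list has at most $n^{2s}$ entries. For bound 2, it has at most $(2n\Lambda+1)^4$.

This rule finds the best laid-out partition for any function $F$. Running it on an approximation of $F$ with error at most $2^{-b}/(2T)$ proves the polynomial-time assertions of Theorem 1.

*Bound 3.* For each pair $c,c'$ of the $M$ given points, keep one maximizer of $\langle c,A\rangle+\langle c',B\rangle+w$. In (2), write $F$ as a maximum over a third point $c''$. For fixed $c''$, the expression separates into the first child's objective for $(c,c'')$, the second child's objective for $(c'',c')$, and a constant. By induction, the lists contain a true maximizer for every pair.

The approximation scheme follows from bound 3 and Lemma 4.

*Bound 4.* Call a signature *exposed* if, for some $p,q\in\mathbf R^2$, it is the unique maximizer of $\langle p,A\rangle+\langle q,B\rangle+w$ among the signatures of its state. The exposed signatures are the vertices of the upper convex hull. Consequently:

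> (∗) For convex $\phi$, the maximum of $\phi(A,B)+w$ over a state is attained at an exposed signature.

Leaf scores are convex. Hence, by (2), the parent's $\langle p,A\rangle+\langle q,B\rangle+w$ has the form in (∗) as a function of either child. Every exposed signature with $t\ge1$ therefore arises from exposed signatures of children.

So we may keep only the upper-hull vertices of each list, found by linear programming in fixed dimension. Lemma 3 bounds their number and gives bound 4. This completes the proof of Theorem 2.

For the necessity, suppose that (a) fails. Then at some point $p$ the Hessian form $Q$ either takes a negative value or is positive definite. Both conditions are open, so we may take $p$ rational.

Consider the triples problem with records $R_i=p/3+\delta e_i$, and write $e(P)=\sum_{i\in P}e_i$. The linear terms of the Taylor expansion have the same sum for every partition. Thus

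$$\sum_jF(R(P_j))=\text{const}+\frac{\delta^2}{2}\sum_jQ(e(P_j))+\text{error}. \tag{3}$$

For fixed $e_i$ the error is $o(\delta^2)$. If $F\in C^3$ and $|e_i|\le E$, it is $O(n\delta^3E^3)$ whenever $\delta E$ is below a constant depending only on $F$ and $p$.

**Case 1: $Q(e)<0$ for some $e$.** Take $e$ rational and $e_i=a_ie$, with integers $a_i$ of sum zero. Then

$$\sum_jQ(e(P_j))=Q(e)\sum_j\Big(\sum_{i\in P_j}a_i\Big)^2 .$$

This is zero if every triple has sum zero, and at most $Q(e)$ otherwise.

For $a=(-3,-2,-1,1,2,3)$, zero-sum triples exist. The only partition into triples with disjoint convex hulls is the partition by sign, and it is not maximal for small $\delta$. So (c) fails.

For hardness we use 3-PARTITION, which is strongly NP-complete [12]. Given $3T$ polynomially bounded integers $b_i$ with sum $TL$, it asks for a partition into triples of sum $L$. Put $a_i=3b_i-L$.

**Case 2: $Q$ is positive definite.** Choose a linear map $J$ with $Q(Jz)=|z|^2$, and put $e_i=Jz_i$ for distinct points $z_i\in\mathbf Z^2$. For a triple $P$,

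$$Q(e(P))=3\sum_{i\in P}|z_i|^2-\sum_{\{i,k\}\subset P}|z_i-z_k|^2 .$$

The first term has the same total for every partition. The second sum is an integer, and is at least 4 because three lattice points cannot be pairwise adjacent. It equals 4 exactly when the squared distances are $1,1,2$, that is, when the points form an L-tromino. So if the $z_i$ can be tiled by L-trominoes, the tilings maximize $\sum_jQ(e(P_j))$, and every other partition loses at least 1.

To refute (c), take the square $\{1,\dots,6\}^2$, which can be tiled. For small $\delta$ every maximal partition is a tiling. Work in the $z$-coordinates, and let $\Delta$ be the triangle of the tromino containing $(3,3)$. We show that for every $d\neq0$, the set $\Delta+\mathbf R_{\ge0}d$ contains a lattice point outside $\Delta$ that is a vertex of $\Delta$ plus an edge vector of $\Delta$. Such a point lies in the square and belongs to another block, so the tiling is not a comb.

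An affine automorphism of $\mathbf Z^2$ takes $\Delta$ to the triangle with vertices $(0,0),(1,0),(0,1)$. The six symmetries of that triangle reduce us to $d=\pm(1,s)$ with $0\le s\le1$. The required points are then

$$(0,1-s)+(1,s)=(1,1),\qquad (0,s)-(1,s)=(-1,0).$$

For hardness we use the theorem of Moore and Robson [13]: it is NP-complete to decide whether a finite subset of $\mathbf Z^2$ can be tiled by L-trominoes, with rotations allowed. We may assume that 3 divides $n$. By translating connected components while keeping them nonadjacent, we may also assume $|z_i|=O(n)$.

It remains to control precision in the two reductions. In both, we can take $1\le E\le n^{O(1)}$. In a yes-instance, the solutions beat all other partitions in $\sum_jQ(e(P_j))$ by at least a positive constant.

Take $\delta=\eta/(nE^3)$ for a small constant $\eta$, so that the error in (3) is $O(\eta\delta^2)$. Let $N=\lceil n/(\eta\delta^2)\rceil$, and replace each record by a point of $N^{-1}\mathbf Z^2$ at distance $O(1/N)$ from it. This changes the objective by $O(n/N)=O(\eta\delta^2)$. These points can be computed in polynomial time, since finite differences of $F$ give $Q$, and hence $J$, to accuracy $1/N$.

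Choose $b=O(\log n)$ with $2^{-b}\le\eta\delta^2$. If $\eta$ is small enough, then in a yes-instance every partition within $2^{-b}$ of the optimum solves the original NP-complete problem. This can be checked directly. Since $N=n^{O(1)}$, the records have polynomial length in unary. □

To see that sorting fails, take $F=x^2/y$ and the triples problem with

$$x/y=(0,1,2,3,4,5),\qquad y=(W,W,1,1,1,1),\qquad W\ge4.$$

Name the records by their ratios. The only ordered partition is $\{0,1,2\},\{3,4,5\}$. It joins the two heavy records, so its squared error is at least $W/2$. The interleaved partition $\{0,2,3\},\{1,4,5\}$ has squared error at most $4+9+9+16=38$, using centres 0 and 1. It is a comb: its blocks lie in $x\le3$ and $x\ge4$, and both can be swept vertically upward.

The results have the following limits. The polynomial exponents are large, and the same penalty $g$ applies to every block. The hardness theorem uses size constraints and makes no assertion about $g=0$. Finally, we do not obtain an exact polynomial algorithm when the records are written in binary and the block sizes are unbounded. For $x^2/y$ all numbers in the algorithm have polynomial length, so bound 4 gives time $2^{n^{o(1)}}$ times a polynomial in the input length. That problem is therefore not NP-hard unless the exponential time hypothesis fails. Whether it is polynomial is left open.

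## A Appendix

The first lemma rests on the classical fact that solutions of the homogeneous Monge–Ampère equation are ruled; see [14], and [15] for the argument with extreme points.

**Lemma 1.** *If $F\in C^2(\Omega)$ is convex and its Hessian is everywhere singular, then $F$ is a leaf score.*

*Proof.* Fix $p\in\Omega$. Let $G\ge0$ be $F$ minus its tangent plane at $p$, and let $Z=\{G=0\}$, a convex set.

Suppose that $q$ is an extreme point of $Z$, and take a closed disc $D\subset\Omega$ centred at $q$. Then $q\notin\operatorname{conv}(Z\cap\partial D)$, so some affine function $h$ is positive at $q$ and negative on $Z\cap\partial D$. For small $\epsilon>0$, and then small $\delta>0$, the function $G(v)-\epsilon h(v)-\delta|v-q|^2$ is positive on $\partial D$ and negative at $q$. At its interior minimum, the Hessian of $F$ is at least $2\delta I$, a contradiction. Hence all extreme points of the closure $\bar Z$ lie on $y=0$.

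If $\bar Z$ contains a line, that line is horizontal, and $G$ vanishes on the horizontal line through $p$. By convexity $G$ is bounded above, hence constant, on every horizontal line. So $F_x$ is constant, and $\nabla F(\Omega)$ lies on a vertical line $\Gamma$.

Suppose instead that for no $p$ does $\bar Z$ contain a line. A closed convex set without lines is the convex hull of its extreme points plus its recession cone. Since $p$ lies above $y=0$, the set $Z$ contains a ray from $p$ in some direction $d=(\theta(p),1)$. For $q\in\Omega$ and $s\ge0$,

$$F(p)+s\langle\nabla F(p),d\rangle=F(p+sd)\ge F(q)+\langle\nabla F(q),p+sd-q\rangle .$$

Letting $s\to\infty$ gives

$$F_y(q)\le F_y(p)-\theta(p)\big(F_x(q)-F_x(p)\big).$$

The concave function $\chi(m)=\inf_p\big[F_y(p)-\theta(p)(m-F_x(p))\big]$ therefore satisfies $\chi(F_x(q))=F_y(q)$ for all $q$. Let $\Gamma$ be its graph over the interval $F_x(\Omega)$.

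In both cases $\Gamma$ contains every gradient of $F$. Taking $\rho(c)=\sup_v(\langle c,v\rangle-F(v))$ gives Definition 1. □

The next lemma is Gusfield's halving argument [16] with several parameters. Bounds of this type are known [17, 18], and we include a proof for completeness.

**Lemma 2.** *Let a digraph have $m\ge2$ arcs, possibly parallel, with weights in $\mathbf R^5$. Suppose every source–sink walk has at most $\ell$ arcs, where $\ell\ge2$. Then the convex hull of the weights of these walks has $m^{O(\log\ell)}$ vertices.*

*Proof.* Discard isolated vertices. For $\xi\in\mathbf R^5$, let $f_r(a,b;\xi)$ be the largest inner product of $\xi$ with the weight of an $a$–$b$ walk of at most $2^r$ arcs, or $-\infty$ if there is no such walk.

All the finite $f_0$ are linear on each cell of an arrangement of $m^{O(1)}$ hyperplanes. Also

$$f_{r+1}(a,b;\xi)=\max_c\big(f_r(a,c;\xi)+f_r(c,b;\xi)\big).$$

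So a convex cell on which all finite $f_r$ are linear is divided, by $m^{O(1)}$ further hyperplanes, into $m^{O(1)}$ cells on which all finite $f_{r+1}$ are linear. At $r=\lceil\log_2\ell\rceil$ there are $m^{O(\log\ell)}$ cells. Each vertex of the hull is the gradient of the source–sink function on one of them. □

**Lemma 3.** *For a leaf score and $T\ge4$, a state with at most $T$ blocks has at most $n^{2^{O(\sqrt{\log T\log\log T})}}$ exposed signatures.*

*Proof.* For real $t\ge0$, let $N(t)\ge1$ be the largest number of exposed signatures of a state with at most $t$ blocks. Rule 0 gives $N(t)\le n^{O(1)}$ for $t<1$. We prove that, for an absolute constant $C$, every integer $k\ge2$ and $1\le t\le T$,

$$N(t)\le\big(n^kN(t/k)\big)^{C\log T}. \tag{4}$$

Fix a state with between 1 and $t$ blocks. Each of its layouts has a binary derivation tree, whose internal nodes are productions and whose leaves are uses of Rule 0. The *left branch* runs from the root always to the left, and the *right branch* always to the right. Listing the internal nodes $\nu_j$ on these two branches and the remaining subtrees $\tau_j$ from left to right gives

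$$\tau_0,\ \nu_1,\ \tau_1,\ \dots,\ \nu_r,\ \tau_r,\qquad r\le T,$$

where $\tau_0$ and $\tau_r$ are leaves. Label each $\nu_j$ by its production and by its position: left of the root, the root, or right of the root. There are $n^{O(1)}$ labels.

Whether such a sequence forms a derivation tree for our state is a local condition. It involves only consecutive labels, the state of the subtree between them, and the two ends of the sequence. By (2):

- $A$ is $A(\tau_0)$ plus the vectors $R(U_0)$ of the nodes on the left branch.
- $B$ is $B(\tau_r)$ plus the vectors $R(V_0)$ of the nodes on the right branch.
- The block created at $\nu_j$ has sum $B(\tau_{j-1})+A(\tau_j)$ plus a vector determined by the labels of $\nu_j$ and its neighbours $\nu_{j\pm1}$, where these exist.

Call $\tau_j$ *small* if it creates at most $t/k$ blocks. The two end leaves are small, and fewer than $k$ of the subtrees are not small.

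We build a digraph. A *checkpoint* specifies the state and an exposed signature of a small subtree, together with the labels of its one or two adjacent nodes. The vertices are the checkpoints, a source and a sink. For each compatible, realizable sequence of at most $k$ node labels leading from one checkpoint to another, add an arc between them.

The first four coordinates of the arc's weight are the contributions of these nodes to $A$ and $B$. The fifth is the largest possible total value of the blocks created at these nodes and inside the subtrees between them. By the third item above, this maximum depends only on the arc and its two checkpoints.

Join the source to the possible initial checkpoints, with weight $(A(\tau_0),0,0)$. Join the possible final checkpoints to the sink, with weight $(0,B(\tau_r),0)$. Finally, add the $w$-coordinate of each checkpoint to the arcs entering it. The digraph has at most $n^{O(k)}N(t/k)^2$ arcs. Every source–sink walk has at most $T+2$ arcs, and its weight is a signature of our state.

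Conversely, take an exposed signature, the functional that exposes it, and a tree attaining it. As a function of the signature of any one $\tau_j$, the functional has the form in (∗). So we can replace the small subtrees, one at a time, by subtrees with the same states and exposed signatures, without decreasing the functional. By uniqueness, the signature of the whole tree is unchanged.

Between consecutive small subtrees, the remaining subtrees must attain the maximum that defines the arc's weight, since otherwise $w$ could be increased with $A$ and $B$ fixed. Hence our exposed signature is the weight of a walk. It is a vertex of the hull of the walk weights, and Lemma 2 gives (4).

Iterating (4) at most $D=\lfloor\log T/\log k\rfloor+1$ times yields

$$\log_nN(T)=O\big(k\,(C\log T)^D\big).$$

Take $k=\lceil2^{\sqrt{\log T\log\log T}}\rceil$. □

For the last lemma put $r_i=x_i/y_i$. For a block $P$, let $Y$ be its total weight, let $\mu$ be the weighted mean of its $r_i$, and put $\operatorname{cost}(P)=\sum_{i\in P}y_i(r_i-\mu)^2$. The sum of these costs over the blocks is the squared error in Theorem 2.

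**Lemma 4.** *For $n\ge2$ and $0<\epsilon\le1$, one can list a set $\mathcal M$ of $O(n^4/\epsilon)$ numbers such that every block $P$ has some $m\in\mathcal M$ with*

$$\sum_{i\in P}y_i(r_i-m)^2\le(1+\epsilon)\operatorname{cost}(P).$$

*Proof.* Put $D_{ik}=y_k|r_k-r_i|/y_i$. Let $\mathcal M$ consist of the numbers $r_i+z\epsilon D_{ik}/n$, for all $i,k$ and all integers $|z|\le\lceil n^2/\epsilon\rceil$.

Given $P$, let $i$ be its heaviest record, and let $k\in P$ maximize $D=D_{ik}$. Then $|\mu-r_i|\le nD$, so some $m\in\mathcal M$ satisfies $|m-\mu|\le\epsilon D/n$. Also

$$\operatorname{cost}(P)\ge\frac{y_iy_k}{y_i+y_k}(r_i-r_k)^2\ge\frac{y_iD^2}{2}\ge\frac{YD^2}{2n}.$$

Using $m$ in place of $\mu$ adds $Y(m-\mu)^2\le(2\epsilon^2/n)\operatorname{cost}(P)\le\epsilon\operatorname{cost}(P)$. □

Since $\sum_{i\in P}y_i(r_i-m)^2=\sum_{i\in P}\big(x_i^2/y_i-2mx_i+m^2y_i\big)$, bound 3 applied to the leaf score $\max_{m\in\mathcal M}(2mx-m^2y)$ gives the approximation scheme.

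**References**

1. Untitled manuscript on maximal ordered partitions for power score functions (the source paper).
2. W. D. Fisher, On grouping for maximum homogeneity, *JASA* 53 (1958).
3. A. K. Chakravarty, J. B. Orlin, U. G. Rothblum, Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment, *Oper. Res.* 33 (1985).
4. C. A. Pehlivanian, D. B. Neill, Efficient optimization of partition scan statistics via the consecutive partitions property, *J. Comput. Graph. Statist.* 32 (2023).
5. F. I. Stamm, M. T. Schaub, Faster optimal univariate microaggregation, arXiv:2401.02381.
6. F. Nielsen, R. Nock, Optimal interval clustering, arXiv:1403.2485.
7. J. Yu, B. Jin, Exact polynomial-time algorithms for weighted partial $k$-means with individual exclusion costs, arXiv:2612.05325.
8. F. K. Hwang, S. Onn, U. G. Rothblum, A polynomial time algorithm for shaped partition problems, *SIAM J. Optim.* 10 (1999).
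9. S. Onn, The complexity of vector partition, arXiv:2109.06569.
10. E. R. Barnes, A. J. Hoffman, U. G. Rothblum, Optimal partitions having disjoint convex and conic hulls, *Math. Programming* 54 (1992).
11. F. Aurenhammer, F. Hoffmann, B. Aronov, Minkowski-type theorems and least-squares clustering, *Algorithmica* 20 (1998).
12. M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
13. C. Moore, J. M. Robson, Hard tiling problems with simple tiles, arXiv:math/0003039, Section 3.
14. P. Hartman, L. Nirenberg, On spherical image maps whose Jacobians do not change sign, *Amer. J. Math.* 81 (1959).
15. L. A. Caffarelli, A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity, *Ann. of Math.* 131 (1990).
16. D. Gusfield, *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, Berkeley, 1980.
17. K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, arXiv:1811.05115.
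18. F. Barth, S. Funke, C. Proissl, An upper bound on the number of extreme shortest paths in arbitrary dimensions, ESA 2022.
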